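\documentclass[12pt]{article}
\usepackage{amsthm,amsmath,amsfonts,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}[theorem]
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\EV}{\mathsf{E}}
\newcommand{\tr}{\mathsf{tr}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\tb}{\tilde{\beta}}
\newcommand{\bl}{\boldsymbol{\ell}}

\title{\textbf{Sharp limits of heterogeneity-adaptive shrinkage: not knowing which groups agree costs two dimensions}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a linear panel model with $k$ groups and $p$ coefficients per group, shrinkage towards a floating centroid with oracle group-specific weights always reduces mean squared error. We determine how much of this reduction is available without the oracle. A data-driven estimator can keep a fixed fraction of it, at every parameter value and for every $k$, if and only if $p\ge4$. The best fraction is of order $k^{-1/3}$ when $p=3$ and is zero when $p\le2$. For $p\ge5$, a closed-form estimator keeps a fixed fraction and improves every individual group. More generally, for all $p$, $k$ and $r$, we find the order of the largest reduction that an estimator never worse than maximum likelihood can guarantee when some unknown $r$ of the groups agree. One estimator attains this order for all $r$ at once. For fixed $r$, the guarantee survives as $k$ grows exactly when $(p-2)(r-1)\ge2$, whereas Stein's condition for a known set of groups is $p(r-1)>2$. The results rest on a many-particle Hardy inequality with optimal dependence on the number of particles.
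\end{abstract}

\section{Introduction}\label{sec:intro}

An analyst who fits the same regression in $k$ groups must decide how far each group's $p$ coefficients should be informed by the others. Often only some of the groups resemble one another, and it is not known which. For this setting, \citet{davis} propose the estimator
\begin{align}\label{eqn:has}
\widehat\beta_j(\pi)=(1-\pi_j)\tb_j+\pi_j\widehat\theta(\pi),\qquad
\widehat\theta(\pi)=\Bigl(\sum_{i=1}^k\pi_iV_i^{-1}\Bigr)^{-1}\sum_{i=1}^k\pi_iV_i^{-1}\tb_i,
\end{align}
where $\tb_j$ is the maximum likelihood estimator (MLE) in group $j$, $V_j$ is its covariance matrix and $\pi\in[0,1]^k$. The centroid $\widehat\theta(\pi)$ moves with the weights, so this family can pool any subset of the groups and leave the rest alone.

Davis and Hector prove that, whatever the true coefficients are, some $\pi$ gives a smaller mean squared error (MSE) than the MLE. The best $\pi$ depends on those coefficients, and we call the reduction that it achieves the \emph{oracle gain}. The finite-sample MSE of their data-driven weights is studied by simulation. In one experiment $p=4$, three groups share their coefficients and the others are scattered. The observed gain is nearly the same for $k=5$, $10$ and $15$. This raises a basic question. Can a data-driven estimator keep a fixed fraction of the oracle gain at every parameter value, however many unrelated groups are present? Such an estimator would in particular dominate the MLE.

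Existing guarantees do not answer this question. Methods tuned by an unbiased risk estimate \citep{xie,kwon} and nonparametric empirical Bayes methods \citep{jiang,soloff} match their oracles up to an additive remainder. In total MSE, that remainder grows with $k$ and can exceed the whole gain from a minority of similar groups. Multiple shrinkage estimators \citep{george,bhagwat} combine several targets without ever losing to the MLE. However, the standard bound for combining candidates \citep{leung} charges the logarithm of their number. For subsets of size $r$ this is about $r\log(k/r)$, which exceeds the oracle gain $p(r-1)$ once $\log(k/r)$ is large compared with $p$. Results on multi-task learning are informative when most groups agree \citep{duan} or when the dimension is large \citep{blanchard}. One might therefore expect that $p$ has to grow with $k$.

We show that four coefficients are enough and that three are not. We then solve a more general problem. Suppose that some $r$ groups agree to within a given tolerance, and that nothing is assumed about the others. We determine the gain that can be guaranteed by an estimator that is never worse than the MLE, up to constants free of $k$, $r$ and the tolerance. For scalar effects, it is at most of order $r^2/k$. For $p\ge4$, it is of order $r$, as if the agreeing groups were known.

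The proofs use the classical connection between improvements on the MLE and differential inequalities \citep{brown,stein81}. Here that connection leads to a Hardy inequality for $k$ points in $\R^p$. \citet{hhlt} proved such an inequality for the inverse-square interaction summed over all pairs of points. A floating centroid requires a maximum over centers or subsets \emph{inside} the integral. Controlling that maximum is our main technical contribution.

Section \ref{sec:model} describes the model, the oracle and a closed-form estimator. Section \ref{sec:theory} states the statistical results. Section \ref{sec:hardy} gives the Hardy inequality and the estimator built from it. Proofs are in the appendix.

\section{The oracle and a data-driven estimator}\label{sec:model}

\subsection{The oracle gain}

There are $k\ge2$ independent groups with $Y_j\sim\mathcal N(X_j\beta_j,\sigma_j^2I_{n_j})$ and $\beta_j\in\R^p$. The designs are fixed and have full column rank. As in the theory of \citet{davis}, the variances are known. The MLEs are then sufficient, and
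\[
\tb_j\sim\mathcal N(\beta_j,V_j)\ \text{ independently},\qquad V_j=\sigma_j^2(X_j^\top X_j)^{-1}.
\]
Group-specific control covariates can be projected out first, which only changes $V_j$. Write $\beta$ and $\tb$ for the stacked vectors and $V$ for the block-diagonal covariance matrix. Choose $v>0$ and $\kappa\ge1$ such that
\begin{align}\label{eqn:cond}
vI_p\preceq V_j\preceq\kappa vI_p,\qquad j=1,\dots,k.
\end{align}
The matrices $V_j$ need not commute. Our constants depend on the designs only through $\kappa$.

The \emph{gain} of an estimator $\delta$, and the oracle gain, are
\[
G(\delta,\beta)=\tr(V)-\EV_\beta\|\delta-\beta\|^2,\qquad
\Gamma(\beta)=\sup_{\pi\in[0,1]^k}G\{\widehat\beta(\pi),\beta\},
\]
with $\widehat\beta(0)=\tb$. We call $\delta$ \emph{safe} if $G(\delta,\beta)\ge0$ for all $\beta$.

We use two measures of agreement. For $2\le r\le k$, let
\[
D_r(\beta)^2=\min_{|S|=r}\frac1{r(r-1)}\sum_{i,j\in S}\|\beta_i-\beta_j\|^2,\qquad
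A(\beta)=\max_i\sum_{j\ne i}\frac1{pv+\|\beta_i-\beta_j\|^2}.
\]
Thus $D_r(\beta)\le\rho$ means that some $r$ groups agree to within $\rho$ in root mean square. The quantity $A(\beta)$ is a weighted count of the neighbors of the best-placed group.

\begin{proposition}\label{prop:oracle}
For every $\beta$,
\[
\frac{p^2v^2}{pv+\kappa^2D_2(\beta)^2}\le\Gamma(\beta)\le8\kappa^4p^2v^2A(\beta).
\]
\end{proposition}

The proof is in Appendix \ref{app:oracle}.

\subsection{A closed-form estimator}\label{subsec:closed}

For $p\ge5$, define
\begin{align}\label{eqn:closed}
\delta^\circ_j=\tb_j-pv^2V_j^{-1}\sum_{i\ne j}w_{ij}\frac{\tb_j-\tb_i}{\|\tb_j-\tb_i\|^2},\qquad
w_{ij}=\frac{\|\tb_j-\tb_i\|^{-p/2}}{\sum_{l\ne j}\|\tb_j-\tb_l\|^{-p/2}}.
\end{align}
This estimator involves no optimization. When $V_j=vI_p$, it has the form of the first equation in \eqref{eqn:has}, with a separate centroid for each group and a weight that may exceed one.

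The ingredients of \eqref{eqn:closed} are familiar. It is a variant of the multiple shrinkage estimator of \citet{george}. Its targets are independent estimators, as in \citet{green}, and the factor $V_j^{-1}$ follows \citet{berger}. Our contribution for this estimator is the comparison with the oracle in Theorem \ref{thm:closed}.

\section{Theoretical support}\label{sec:theory}

In this section, $c$ and $C$ are positive constants that depend only on $p$ and $\kappa$, and $a\asymp b$ means $cb\le a\le Cb$. The largest fraction of the oracle gain that can be kept at every parameter value is
\[
\mathcal E=\sup_\delta\ \inf_{\beta\in\R^{pk}}\frac{G(\delta,\beta)}{\Gamma(\beta)},
\]
where the supremum is over all estimators.

\begin{theorem}\label{thm:ratio}
For every $k\ge2$ and all designs satisfying \eqref{eqn:cond},
\[
\mathcal E=0\ \text{ if }p\le2,\qquad
\mathcal E\asymp k^{-1/3}\ \text{ if }p=3,\qquad
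\mathcal E\asymp1\ \text{ if }p\ge4.
\]
\end{theorem}

The proof is in Appendix \ref{app:ratio}. For $p\ge4$, the theorem gives an estimator with
\[
\EV_\beta\|\delta-\beta\|^2\le\tr(V)-c\,\Gamma(\beta)\qquad\text{for all }\beta.
\]
There is no additive remainder, no factor $\log k$ and no bound on the heterogeneity. For $p\le3$, no method of selecting $\pi$ has this property uniformly in $k$, and neither does any estimator outside the family \eqref{eqn:has}.

Theorem \ref{thm:ratio} is decided by configurations in which only two groups agree. The next result covers agreeing sets of every size. Define
\begin{align}\label{eqn:psi}
\psi_p(k,r)=
\begin{cases}
0,& p(r-1)\le2,\\[2pt]
r^2\,k^{-1-2/(r-1)},& p=1,\ r\ge4,\\[2pt]
k^{-1/(r-1)}\,\{1+r/\log(ek/r)\},& p=2,\ r\ge3,\\[2pt]
k^{-1/3},& p=3,\ r=2,\\[2pt]
r,& p=3,\ r\ge3,\ \text{ or }\ p\ge4.
\end{cases}
\end{align}

\begin{theorem}\label{thm:rates}
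Let $p\ge1$ and $k\ge2$, and assume \eqref{eqn:cond}.
\begin{enumerate}
\item[(a)] There is a safe estimator $\delta^\star$ such that, for every $\beta$,
\[
G(\delta^\star,\beta)\ge cv^2\Bigl\{\max_{2\le r\le k}\frac{\psi_p(k,r)}{v+D_r(\beta)^2}+\psi_p(k,2)A(\beta)\Bigr\}.
\]
\item[(b)] For every safe estimator $\delta$, every $2\le r\le k$ and every $\rho>0$,
\[
\inf_{\beta:\,D_r(\beta)\le\rho}G(\delta,\beta)\le Cv^2\,\frac{\psi_p(k,r)}{\rho^2}.
\]
\end{enumerate}
\end{theorem}

The proof is in Appendix \ref{app:rates}. The two parts match whenever $\rho^2\ge v$, that is, whenever the tolerance is at least of the order of a standard error. The best guaranteed gain is then of order $v^2\psi_p(k,r)/\rho^2$. The estimator $\delta^\star$ attains this order without being told $r$, $\rho$ or which groups agree.

Taking $k=r$ describes an analyst who knows which groups agree. In that case $\psi_p(r,r)\asymp r$ if $p(r-1)>2$, and $\psi_p(r,r)=0$ otherwise. This is the threshold of \citet{stein56}, applied to the $p(r-1)$ contrasts among those groups. The corresponding threshold for an unknown set can be read off from \eqref{eqn:psi}.

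\begin{corollary}\label{cor:two}
Fix $p$, $\kappa$, $v$, $r$ and $\rho^2\ge v$, with $p(r-1)>2$. As $k\to\infty$, the largest gain that a safe estimator can guarantee on $\{D_r\le\rho\}$ has exact order $k^{-a}$, where
\[
a=\max\Bigl\{0,\ \frac{2r}{p(r-1)}-1\Bigr\}.
\]
It stays bounded away from zero if and only if $(p-2)(r-1)\ge2$.
\end{corollary}

The following calculation explains the exponent. Take $v=\rho=1$ and scatter $k$ coefficient vectors at random over a region of diameter $L$. No estimator can gain more than about $k/L^2$ on average over such configurations. Yet about $k^rL^{-p(r-1)}$ sets of $r$ groups agree by chance. When $L=k^{r/\{p(r-1)\}}$, one such set is likely to exist, so the guaranteed gain is at most of order $k^{1-2r/\{p(r-1)\}}$.

A second obstruction appears for $p\le2$ and large $r$. The remaining groups can surround a true cluster so that the density of estimates falls off gradually. This is related to the least favorable priors of \citet{bickel}, and it gives the orders $r^2/k$ and $r/\log(ek/r)$. With one or two coefficients per group, the full order $r$ is therefore available only when a fixed proportion of the groups agree.

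For $p\ge5$, the optimal orders are attained in closed form, and no group loses by taking part.

\begin{theorem}\label{thm:closed}
Let $p\ge5$ and assume \eqref{eqn:cond}. For every $\beta$ and every group $j$,
\begin{align}\label{eqn:groupgain}
\tr(V_j)-\EV_\beta\|\delta_j^\circ-\beta_j\|^2\ge p(p-4)v^2\,\EV_\beta\sum_{i\ne j}\frac{w_{ij}}{\|\tb_j-\tb_i\|^2}>0.
\end{align}
Moreover, there is an absolute constant $c_0>0$ such that
\[
G(\delta^\circ,\beta)\ge 8c_0\kappa^{-1}p^2v^2A(\beta)\ge c_0\kappa^{-5}\,\Gamma(\beta).
\]
\end{theorem}

The proof is in Appendix \ref{app:closed}. Jensen's inequality gives $A(\beta)\ge(r-1)/\{pv+D_r(\beta)^2\}$, so $\delta^\circ$ also satisfies Theorem \ref{thm:rates}(a). The exponent $p/2$ in the weights has two roles. It is below $p-2$, which makes every group gain. It is above $2$, which prevents a large number of distant groups from outweighing a few close ones.

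The value of $c_0$ given by our proof is very small, but \eqref{eqn:groupgain} can be much more informative. Suppose that all $V_j=vI_p$ and all $\beta_j$ are equal. The weighted average in \eqref{eqn:groupgain} is at least the unweighted one, whose expectation is $1/\{2v(p-2)\}$. Every group's MSE then falls by a fraction of at least $(p-4)/\{2(p-2)\}$, which is $30\%$ when $p=7$.

\section{Shrinkage from a many-particle Hardy inequality}\label{sec:hardy}

For $x=(x_1,\dots,x_k)\in(\R^p)^k$, let $d_{i,1}\le\dots\le d_{i,k-1}$ be the distances from $x_i$ to the other points. Define
\[
H_m(x)=\max_i\sum_{h=m-1}^{k-1}d_{i,h}^{-2},\qquad
W(x)=\max_{2\le r\le k}\frac{\psi_p(k,r)}{D_r(x)^2}+\psi_p(k,2)H_2(x).
\]

\begin{theorem}\label{thm:hardy}
There is a constant $K_p$, depending only on $p$, such that for all $k\ge2$ and all $f$ in the Sobolev space $H^1(\R^{pk})$,
\[
\int Wf^2\le K_p\int\|\nabla f\|^2.
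\]
\end{theorem}

The proof is in Appendix \ref{app:hardy}. The test functions in Appendix \ref{app:rates} show that every coefficient $\psi_p(k,r)$ has the optimal order. For $p\ge4$, the theorem includes
\begin{align}\label{eqn:maxhardy}
\int\Bigl(\max_i\sum_{j\ne i}\frac1{\|x_i-x_j\|^2}\Bigr)f^2\le K_p\int\|\nabla f\|^2.
\end{align}
Up to the value of the constant, the inequality of \citet{hhlt} is \eqref{eqn:maxhardy} with the maximum replaced by the average over $i$. Their inequality holds for $p\ge3$. With the maximum, the best constant for $p=3$ has order $k^{1/3}$.

We outline the argument. By a dyadic decomposition, it suffices to bound the mass that $f^2$ puts on $\{W>t\}$ when $f$ has bounded total frequency. For such $f$, we bound the expected number of close $m$-tuples by the Cauchy--Schwarz inequality in frequency space. The weight used for a tuple depends on the frequencies of the points \emph{outside} it. This dependence avoids a logarithmic loss in the critical cases $(p,m)=(4,2)$ and $(3,3)$. Finally, for $p\ge3$, an exponential moment bound controls all further neighbors of a close tuple.

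To obtain an estimator, set
\begin{align}\label{eqn:U}
U(x)=\frac1{K_p}\Bigl\{\max_{2\le r\le k}\frac{\psi_p(k,r)}{v+D_r(x)^2}+\psi_p(k,2)A(x)\Bigr\}.
\end{align}
Theorem \ref{thm:hardy} implies that the linear equation $\Delta u+Uu=0$ has a positive solution on $\R^{pk}$. The estimator in Theorem \ref{thm:rates} is
\begin{align}\label{eqn:star}
\delta^\star=\tb+2v^2V^{-1}\nabla\log u(\tb).
\end{align}

\section{Conclusion}

The oracle gain from group-specific shrinkage is a realistic benchmark, up to a constant factor and for any number of groups, exactly when each group has at least four coefficients. In lower dimensions, \eqref{eqn:psi} describes what remains attainable.

Several questions are left open. For $p\le4$, the estimator \eqref{eqn:star} is defined through an equation in $pk$ variables, and we have no efficient way to compute it. We do not know whether, for $p=3$ or $4$, the optimal orders can be attained while improving every group. We have also not treated sharp constants, estimated variances, groups of very unequal precision or interval estimation.

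\appendix

\section{Proof of Proposition \ref{prop:oracle}}\label{app:oracle}

By rescaling, take $v=1$. For $\pi\ne0$, put $\Omega=\sum_i\pi_iV_i^{-1}$. The covariance of $\widehat\theta(\pi)$ with $\tb_j$ is $\pi_j\Omega^{-1}$, so
\begin{align}\label{eqn:gainpi}
G\{\widehat\beta(\pi),\beta\}=2\sum_j\pi_j\tr(V_j-\pi_j\Omega^{-1})-\EV\sum_j\pi_j^2\|\tb_j-\widehat\theta(\pi)\|^2.
\end{align}

For the upper bound, let $s=\sum_j\pi_j$ and $\tau=s-\max_j\pi_j$. Since $V_i^{-1}\preceq\kappa V_j^{-1}$, we have $\Omega\preceq\{\pi_j+\kappa(s-\pi_j)\}V_j^{-1}$. Hence
\[
V_j-\pi_j\Omega^{-1}\preceq\frac{\kappa(s-\pi_j)}{\pi_j+\kappa(s-\pi_j)}V_j\preceq\kappa^2\,\frac{s-\pi_j}{s}I_p.
\]
Also $\sum_j\pi_j(s-\pi_j)/s\le2\tau$, so the first term of \eqref{eqn:gainpi} is at most $4p\kappa^2\tau$. For the second term, use
\[
\min_{a\in\R^p}\sum_j\pi_j^2\|\tb_j-a\|^2=\frac12\sum_i\frac{\pi_i^2}{\sum_l\pi_l^2}\sum_{j\ne i}\pi_j^2\|\tb_i-\tb_j\|^2.
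\]
For each $i$, the Cauchy--Schwarz inequality gives
\[
\EV\sum_{j\ne i}\pi_j^2\|\tb_i-\tb_j\|^2\ge\sum_{j\ne i}\pi_j^2(p+\|\beta_i-\beta_j\|^2)\ge\frac{(s-\pi_i)^2}{A(\beta)}\ge\frac{\tau^2}{A(\beta)}.
\]
The gain is therefore at most $4p\kappa^2\tau-\tau^2/\{2A(\beta)\}\le8p^2\kappa^4A(\beta)$.

For the lower bound, let $i,j$ be a closest pair and put $\mu=\beta_i-\beta_j$. Take $\pi_i=\pi_j=t$ and all other weights zero. With $\Sigma=V_i+V_j$, we have $\tb_i-\widehat\theta=V_i\Sigma^{-1}(\tb_i-\tb_j)$, and symmetrically for $j$. Set
\[
Q=\Sigma^{-1}(V_i^2+V_j^2)\Sigma^{-1},\qquad b=\tr(Q\Sigma).
\]
The gain equals $2tb-t^2(b+\mu^\top Q\mu)$. Its maximum, $b^2/(b+\mu^\top Q\mu)$, is attained at some $t\in(0,1]$. We have $Q\preceq\kappa^2I_p$. Also $b\ge\tr(\Sigma)/2\ge p$, because $2(V_i^2+V_j^2)-\Sigma^2=(V_i-V_j)^2\succeq0$. The lower bound follows. \qed

\section{Proof of Theorem \ref{thm:hardy}}\label{app:hardy}

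In this appendix, $C$ depends only on $p$ and may change from line to line. Let $\widehat f$ be the unitary Fourier transform of $f$, with variable $\xi=(\xi_1,\dots,\xi_k)$. Let $\mathcal B$ be the set of $f\in L^2(\R^{pk})$ whose transform vanishes outside $\{\|\xi\|\le1\}$. For an ordered tuple $S=(i_1,\dots,i_m)$ of distinct indices, let
\[
E_S(R)=\Bigl\{x:\sum_{h=2}^m\|x_{i_h}-x_{i_1}\|^2\le(m-1)R^2\Bigr\}.
\]

\subsection{Counting close tuples}

\begin{lemma}\label{lem:count}
Let $2\le m\le k$, and suppose that one of the following cases applies:
\[
J=\begin{cases}
1,& p\ge4,\ m=2,\ \text{ or }\ p=m=3,\\
k^{1/2},& p=3,\ m=2,\\
m^mk,& p=2,\\
k^{(m+1)/2},& p=1,\ m\le4+\log k.
\end{cases}
\]
There are functions $\omega_S\ge0$ on the unit ball, indexed by the ordered $m$-tuples, such that $\sum_S\omega_S\le C^mJ$ almost everywhere and
\begin{align}\label{eqn:count}
\int_{E_S(R)}|g|^2\le C^mR^{p(m-1)}\int\omega_S|\widehat g|^2\qquad\text{for all }g\in\mathcal B,\ R>0.
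\end{align}
\end{lemma}

\begin{proof}
\emph{The weights.} Say that $\xi_j$ has level $\ell\in\{0,1,\dots\}$ if $2^{-\ell-1}<\|\xi_j\|\le2^{-\ell}$. Let $N_\ell$ be the number of indices of level $\ell$, and let $N_\ell^S$ count only those outside $S$. On the unit ball,
\begin{align}\label{eqn:levels}
\sum_\ell4^{-\ell}N_\ell\le4,\qquad N_\ell\le k.
\end{align}
For a pattern of levels $\bl=(\ell_1,\dots,\ell_m)$ and a bounded nonnegative sequence $n=(n_\ell)$, put
\[
b(\bl)=2^{-p(\sum_h\ell_h-\min_h\ell_h)},\qquad n[\bl]=\prod_hn_{\ell_h},\qquad Z(n)=\sum_{\bl}\{b(\bl)\,n[\bl]\}^{1/2}.
\]
Let $n^S_\ell=N^S_\ell+m$. Then $N\le n^S\le N+m$ termwise, and $n^S$ depends only on the frequencies outside $S$. With $\bl$ the pattern of $(\xi_{i_1},\dots,\xi_{i_m})$, define
\[
\mu_S(\xi)=\{n^S[\bl]/b(\bl)\}^{1/2},\qquad\omega_S(\xi)=Z(n^S)/\mu_S(\xi).
\]

\emph{Proof of \eqref{eqn:count}.} Use the coordinates $y=x_{i_1}$ and $z=(x_{i_h}-x_{i_1})_{h\ge2}$. Their dual variables are $\zeta=\sum_h\xi_{i_h}$ and $\eta=(\xi_{i_h})_{h\ge2}$. Fix $\zeta$ and $\xi_{S^c}$. The set of $\eta$ with pattern $\bl$ has volume at most $C^mb(\bl)$. To see this, parametrize it by all the $\xi_{i_h}$ except one of minimal level; this change of variables preserves volume. It follows that $\int\mu_S\,d\eta\le C^mZ(n^S)$, where the integral is over the section of the unit ball.

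For fixed $z$, Plancherel's theorem in $(y,x_{S^c})$ and the Cauchy--Schwarz inequality in $\eta$ give
\[
\int|g|^2\,dy\,dx_{S^c}\le\int\Bigl|\int\widehat g\,e^{iz\cdot\eta}\,d\eta\Bigr|^2d\zeta\,d\xi_{S^c}\le C^m\int\omega_S|\widehat g|^2.
\]
The ball $\|z\|^2\le(m-1)R^2$ in $\R^{p(m-1)}$ has volume at most $(2\pi eR^2/p)^{p(m-1)/2}$. Integrating over it proves \eqref{eqn:count}.

\emph{The sum of the weights.} At most $N[\bl]$ tuples have pattern $\bl$. Each of them has $1/\mu_S\le\{b(\bl)/N[\bl]\}^{1/2}$. Thus
\[
\sum_S\omega_S\le Z(N+m)Z(N)\le Z(n)^2,\qquad n=N+m.
\]
Singling out an index of minimal level gives
\begin{align}\label{eqn:Z}
Z(n)\le m\sum_\ell n_\ell^{1/2}\,T_\ell^{m-1},\qquad T_\ell=\sum_{h\ge\ell}n_h^{1/2}2^{-ph/2}.
\end{align}

In the first case of the lemma, $(p-2)(m-1)\ge2$ and $m\le3$. Put $a_\ell=2^{-\ell}n_\ell^{1/2}$ and $a'_\ell=\sum_{h\ge\ell}a_h2^{-(p-2)(h-\ell)/2}$. By \eqref{eqn:levels} and Young's convolution inequality, $\|a\|_2\le C$ and $\|a'\|_2\le C$. Therefore
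\[
Z(n)\le m\sum_\ell2^{\ell\{1-(p-2)(m-1)/2\}}a_\ell(a'_\ell)^{m-1}\le m\|a\|_2\|a'\|_2^{m-1}\le C.
\]

For the other cases, let $L=\lceil\log_2\sqrt k\rceil$. By \eqref{eqn:levels}, $n_\ell\le\min(4^{\ell+1}+m,\,2k)$. Hence \eqref{eqn:Z} gives
\[
Z(n)\le C^m\sqrt k\sum_\ell2^{-(L-\ell)_+}T_\ell^{m-1}.
\]
If $p=3$ and $m=2$, then $T_\ell\le C2^{-\ell/2}$, so $Z(n)\le Ck^{1/4}$.

If $p=1$, then $\sqrt m\le Ck^{1/4}$ and $T_\ell\le Ck^{1/4}2^{-(\ell-L)_+/2}$. This gives $Z(n)\le C^mk^{(m+1)/4}$.

If $p=2$, then $T_\ell\le C2^{-(\ell-L)}$ for $\ell\ge L$. For $\ell=L-j<L$, the Cauchy--Schwarz inequality and \eqref{eqn:levels} give
\[
T_\ell\le2\sqrt j+2\sqrt m+C\le C(m+j)^{1/2}.
\]
Now $(m+j)^{m/2}\le m^{m/2}e^{j/2}$ and $e^{1/2}<2$, so $Z(n)\le C^mm^{m/2}\sqrt k$.
\end{proof}

\subsection{A tail bound}

\begin{lemma}\label{lem:tail}
For all $f\in\mathcal B$ and $t>0$, $\int_{\{W>t\}}|f|^2\le Ct^{-3/2}\|f\|_2^2$.
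\end{lemma}

\begin{proof}
Take $\|f\|_2=1$ and let $P$ be the distribution with density $|f|^2$. It suffices to treat $t$ larger than a constant.

\emph{The case $p\ge3$.} Let $m=2$, or let $m=p=3$. Suppose that the points of $x$ are distinct and that $H_m(x)>t$. Let $i_1$ attain the maximum in $H_m$, and let $S$ consist of $i_1$ followed by its $m-1$ nearest neighbors. Choose $R\in2^{\mathbb Z}$ with $R/2<d_{i_1,m-1}\le R$. Then $x\in E_S(R)$. The numbers $y_j=R^2\|x_j-x_{i_1}\|^{-2}$, $j\notin S$, are at most $4$, and their sum is at least $R^2t-4$. Since $\log(1+y)\ge y/3$ on $[0,4]$,
\begin{align}\label{eqn:witness}
1\{H_m>t\}\le\sum_{R\in2^{\mathbb Z}}e^{(4-R^2t)/3}\sum_S1_{E_S(R)}\prod_{j\notin S}\Bigl(1+\frac{R^2}{\|x_j-x_{i_1}\|^2}\Bigr)
\end{align}
almost everywhere.

Hardy's inequality in $\R^p$, $p\ge3$, gives $\int\|y-a\|^{-2}|g(y)|^2dy\le4\int\|\nabla g\|^2$ for each $a$. Hold $x_S$ fixed and apply it in each variable $x_j$, $j\notin S$, in turn. This is permitted because a Fourier multiplier in $x_j$ commutes with multiplication by functions of the other variables. We obtain
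\[
\int_{E_S(R)}\prod_{j\notin S}\Bigl(1+\frac{R^2}{\|x_j-x_{i_1}\|^2}\Bigr)|f|^2\le\int_{E_S(R)}|f_{S,R}|^2,
\qquad
\widehat{f_{S,R}}=\widehat f\,\prod_{j\notin S}(1+4R^2\|\xi_j\|^2)^{1/2}.
\]
Here $f_{S,R}\in\mathcal B$ and $|\widehat{f_{S,R}}|^2\le e^{4R^2}|\widehat f|^2$. Apply Lemma \ref{lem:count} to each $f_{S,R}$ and sum over $S$. For $t\ge24$, \eqref{eqn:witness} then yields
\begin{align}\label{eqn:Htail}
P(H_m>t)\le CJ\sum_{R\in2^{\mathbb Z}}R^{p(m-1)}e^{-R^2t/6}\le CJt^{-p(m-1)/2}.
\end{align}

Next we compare $W$ with $H_2$ and $H_3$. Some index $i$ in a set attaining $D_r$ has $\sum_{h\le r-1}d_{i,h}^2\le(r-1)D_r^2$. By the Cauchy--Schwarz inequality, for $m\in\{2,3\}$ and $r\ge m$,
\[
H_m\ge\frac{(r-m+1)^2}{(r-1)D_r^2}\ge\frac r{9D_r^2}.
\]
Hence $W\le CH_2$ for $p\ge4$, and $W\le C(k^{-1/3}H_2+H_3)$ for $p=3$, with $H_3=0$ if $k=2$. In both cases the claim follows from \eqref{eqn:Htail}.

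\emph{The case $p\le2$.} Here $\psi_p(k,2)=0$. Fix $r$ with $p(r-1)\ge3$, and put
\[
m=m(r)=\min\{r,\ 4+\lfloor\log(k/r)\rfloor\},\qquad s=p(m-1)/2\ge3/2.
\]
A set attaining $D_r$ contains $r!/(r-m)!\ge(r/e)^m$ ordered $m$-tuples. If $D_r(x)^{-2}>t$, Markov's inequality shows that at least half of them satisfy $x\in E_S(\sqrt{2/t})$. By Lemma \ref{lem:count},
\[
P(D_r^{-2}>t)\le C^mr^{-m}Jt^{-s}\le(CB_r/t)^s,
\qquad
B_r=\begin{cases}(k/r^2)(k/r)^{2/(m-1)},&p=1,\\ (m/r)(k/r)^{1/(m-1)},&p=2.\end{cases}
\]

We check that $B_r\psi_p(k,r)\le C$. If $m=r$, this follows from \eqref{eqn:psi} and $r\le4\log(ek/r)$. If $m<r$, then
\[
(k/r)^{1/(m-1)}\le e,\qquad k^{1/(r-1)}\le e^2,\qquad \log(ek/r)\le m\le4\log(ek/r).
\]
In that case $\psi_p(k,r)$ and $1/B_r$ are both within constant factors of $r^2/k$ for $p=1$, and of $r/\log(ek/r)$ for $p=2$. Consequently
\[
P\{\psi_p(k,r)D_r^{-2}>Ct\}\le t^{-p\{m(r)-1\}/2}.
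\]

It remains to take the maximum over $r$. For a given $m$, the values of $r$ with $m(r)=m<r$ lie within a factor $e$ of each other, and $\psi_p(k,r)$ varies by a bounded factor among them. Also $D_r$ is nondecreasing in $r$, as one sees by averaging over subsets. At the cost of a constant, we may therefore keep only the smallest of these values. At most two values of $r$ then remain for each $m$. For $t\ge4$, a union bound gives
\[
P(W>Ct)\le2\sum_{m:\,p(m-1)\ge3}t^{-p(m-1)/2}\le Ct^{-3/2}.\qedhere
\]
\end{proof}

\subsection{Summing over frequencies}

The weight $W$ is homogeneous of degree $-2$. By rescaling Lemma \ref{lem:tail}, any $g$ with $\widehat g$ supported in $\{\|\xi\|\le\lambda\}$ satisfies
\[
\int_{\{W>t\}}|g|^2\le C(\lambda^2/t)^{3/2}\|g\|_2^2.
\]
Write $f=\sum_{j\in\mathbb Z}f_j$ with $\widehat{f_j}=\widehat f\,1\{2^{j-1}<\|\xi\|\le2^j\}$, and let $F_n=\{4^n<W\le4^{n+1}\}$. Then $\|1_{F_n}f_j\|_2\le C\min\{1,2^{3(j-n)/2}\}\|f_j\|_2$, and so
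\[
2^n\|1_{F_n}f\|_2\le C\sum_j\min\{2^{n-j},\,2^{(j-n)/2}\}\ 2^j\|f_j\|_2.
\]
The kernel is a summable function of $j-n$. Since $W$ is finite almost everywhere, Young's convolution inequality gives
\[
\int Wf^2\le4\sum_n4^n\|1_{F_n}f\|_2^2\le C\sum_j4^j\|f_j\|_2^2\le C\int\|\nabla f\|^2.
\]
This proves Theorem \ref{thm:hardy}. \qed

\section{Proof of Theorem \ref{thm:rates}}\label{app:rates}

\subsection{Part (a)}

The function $U$ in \eqref{eqn:U} is bounded and locally Lipschitz, and $0\le U\le W/K_p$. Theorem \ref{thm:hardy} gives $\int Uf^2\le\int\|\nabla f\|^2$ for all $f\in H^1$.

We use the Allegretto--Piepenbrink theorem \citep[Theorem C.8.1]{simon}. For bounded $U$, it states that this inequality holds if and only if $\Delta u+Uu=0$ has a nonzero nonnegative distributional solution. Elliptic regularity and Harnack's inequality make $u$ twice continuously differentiable and strictly positive. Because $U$ is bounded, Harnack's inequality and the interior gradient estimate on unit balls also show that $\nabla\log u$ is bounded. These standard estimates are in \citet{gt}.

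The field $g=2\nabla\log u$ satisfies $-2\dv g-\|g\|^2=-4\Delta u/u=4U$. Both $g$ and $\dv g$ are thus bounded, and integration by parts gives $\EV(\tb-\beta)^\top V^{-1}g(\tb)=\EV\dv g(\tb)$. Since $\|vV^{-1}g\|\le\|g\|$,
\begin{align}\label{eqn:stein}
G(\delta^\star,\beta)=-2v^2\EV\dv g-v^4\EV\|V^{-1}g\|^2\ge v^2\EV\{-2\dv g-\|g\|^2\}=4v^2\EV U(\tb).
\end{align}
Finally, $\EV\|\tb_i-\tb_j\|^2\le\|\beta_i-\beta_j\|^2+2p\kappa v$. Apply Jensen's inequality with the set attaining $D_r(\beta)$, and with the index attaining $A(\beta)$. This gives
\[
\EV\frac1{v+D_r(\tb)^2}\ge\frac1{(1+2p\kappa)v+D_r(\beta)^2},\qquad\EV A(\tb)\ge\frac{A(\beta)}{1+2\kappa},
\]
and part (a) follows.

\subsection{Part (b)}

Let $\varphi$ be Lipschitz and compactly supported with $\int\varphi^2=1$. Give $\beta$ the prior density $\varphi^2$, and let $q$ be the marginal density of $\tb$. The posterior mean is $\tb+V\nabla\log q(\tb)$, so the largest average gain is $\EV\|V\nabla\log q(\tb)\|^2$ \citep{brown}. Moreover, $\nabla\log q(\tb)$ is the posterior mean of $2\nabla\varphi/\varphi$. By Jensen's inequality, every estimator satisfies
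\[
\int G(\delta,\beta)\varphi(\beta)^2d\beta\le4\kappa^2v^2\int\|\nabla\varphi\|^2.
\]
If $\delta$ is safe, the integrand on the left is nonnegative. After rescaling $\varphi$, we obtain
\[
\inf_{D_r\le\rho}G(\delta,\beta)\le\frac{4\kappa^2v^2}{\rho^2}\Lambda,\qquad
\Lambda=\inf_\varphi\frac{\int\|\nabla\varphi\|^2}{\int_{\{D_r\le1\}}\varphi^2}.
\]
It remains to show that $\Lambda\le C\psi_p(k,r)$, with $C$ depending only on $p$. We call $\int\varphi^2$ the mass of a function and $\int\|\nabla\varphi\|^2$ its energy. Dilation makes the energy arbitrarily small while keeping the mass fixed.

\paragraph{A specified set of groups.}
Draw $\beta_1,\dots,\beta_r$ independently from a fixed density of the form $\chi^2$, with $\chi$ smooth and supported in a ball of diameter one. Draw the other groups from a widely dilated density. This gives $\Lambda\le Cr$, which settles the last case of \eqref{eqn:psi}.

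Suppose that $p(r-1)\le2$. Use orthonormal coordinates $(z,w)$, where $z\in\R^{p(r-1)}$ contains the contrasts among the first $r$ groups. Then $\|z\|\le1/2$ implies $D_r\le1$. Take $\varphi=\varphi_1(z)\varphi_2(w)$ with $\varphi_2$ widely dilated and
\[
\varphi_1(z)=\min[1,\{1-T^{-1}\log(2\|z\|)\}_+].
\]
In dimension one or two, the energy of $\varphi_1$ tends to zero as $T\to\infty$. Hence $\Lambda=0$.

\paragraph{Independent and identically distributed groups.}
The remaining cases have $p\le3$. Given $\lambda>0$, an integer $M\ge1$ and $T\ge1$, place $M$ disjoint cubes of diameter one in a centered ball of radius $R_0=CM^{1/p}$. On $\R^p$, take the logarithmic profile of \citet{moser},
\[
h(y)=(p^{p/2}\lambda)^{1/2}\min[1,\{1-T^{-1}\log(\|y\|/R_0)\}_+].
\]
Each cube has $h^2$-measure $\lambda$. Direct integration gives, for some $C_1\ge1$,
\begin{align}\label{eqn:profile}
\int h^2\le C_1\lambda Me^{pT},\qquad
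\int\|\nabla h\|^2\le\begin{cases}C\lambda M^{1-2/p},&T=1,\\ C\lambda/T,&p=2.\end{cases}
\end{align}
Suppose that $C_1\lambda Me^{pT}\le k$. Add to $h$ a function $h_1$ with disjoint support and arbitrarily small energy, so that $h+h_1$ has mass $k$. Take $\varphi(\beta)=\prod_jk^{-1/2}(h+h_1)(\beta_j)$. Its energy is arbitrarily close to that of $h$. Under $\varphi^2$, the number of groups in each cube is $\mathrm{Bin}(k,\lambda/k)$. If some cube contains $r$ groups, then $D_r\le1$.

Put $\vartheta=k^{-1/(r-1)}$, and fix a constant $B$ such that $B^{r-1}\ge2C_1re^{5r}$ for all $r\ge2$.

\paragraph{Chance agreement: $B\vartheta<1$.}
Take $\lambda=Br\vartheta<r$. Take $T=r$ if $p=2$ and $T=1$ otherwise, and let $M=\lfloor k/(C_1\lambda e^{pT})\rfloor$. By the choice of $B$,
\[
\frac{k}{C_1\lambda e^{pT}}\Bigl(\frac\lambda{e^2r}\Bigr)^r=\frac{B^{r-1}}{C_1re^{pT+2r}}\ge2.
\]
So $M\ge(e^2r/\lambda)^r\ge2$, and in particular $\lambda\le k/2$. A given cube contains at least $r$ groups with probability at least
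\[
\binom kr\Bigl(\frac\lambda k\Bigr)^r\Bigl(1-\frac\lambda k\Bigr)^k\ge\Bigl(\frac\lambda r\Bigr)^re^{-2\lambda}\ge\frac1M.
\]
Multinomial counts $N_i$ satisfy $P(\text{all }N_i<r)\le\prod_iP(N_i<r)$ \citep{mallows}. Hence $P(D_r\le1)\ge1-e^{-1}$. By \eqref{eqn:profile},
\[
\Lambda\le\begin{cases}
C\lambda^2/k\le Cr^2\vartheta^2/k,&p=1,\\
C\lambda/r\le C\vartheta,&p=2,\\
C\lambda^{2/3}k^{1/3}\le Ck^{-1/3},&p=3,\ r=2.
\end{cases}
\]
Each bound is at most $C\psi_p(k,r)$.

\paragraph{A surrounded cluster: $B\vartheta\ge1$.}
If $p=3$ and $r=2$, then $k\le B$ and the bound $\Lambda\le Cr$ suffices. That bound also suffices if $p\le2$ and $k\le C_1e^2r$. Otherwise take $\lambda=r$. A binomial distribution with integer mean has that mean as its median \citep{kaas}, so $P(D_r\le1)\ge1/2$.

For $p=1$, take $T=1$ and $M=\lfloor k/(C_1er)\rfloor$, which gives $\Lambda\le Cr^2/k$. For $p=2$, take $M=1$ and $T=\frac12\log\{k/(C_1r)\}\ge1$, which gives $\Lambda\le Cr/\log(ek/r)$. Since $\vartheta\ge1/B$, both bounds are at most $C\psi_p(k,r)$. \qed

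\section{Proof of Theorem \ref{thm:ratio}}\label{app:ratio}

Theorem \ref{thm:rates}(a) and the upper bound of Proposition \ref{prop:oracle} give $G(\delta^\star,\beta)\ge c\,\psi_p(k,2)\Gamma(\beta)$ for all $\beta$. Thus $\mathcal E\ge c\,\psi_p(k,2)$.

Conversely, suppose that $G(\delta,\beta)\ge\varepsilon\Gamma(\beta)$ for all $\beta$, with $\varepsilon>0$. Then $\delta$ is safe. By the lower bound of Proposition \ref{prop:oracle}, its gain is at least $c\varepsilon v$ on $\{D_2\le\sqrt v\}$. Theorem \ref{thm:rates}(b) gives $\varepsilon\le C\psi_p(k,2)$. Finally, $\psi_p(k,2)$ equals $0$ for $p\le2$, $k^{-1/3}$ for $p=3$ and $2$ for $p\ge4$. \qed

\section{Proof of Theorem \ref{thm:closed}}\label{app:closed}

Fix $j$ and condition on the other groups. Let $u(y)=\sum_{i\ne j}\|y-\tb_i\|^{-p/2}$ and $g=2\nabla\log u$, so that $\delta_j^\circ=\tb_j+v^2V_j^{-1}g(\tb_j)$. If $d$ is the distance from $y$ to the nearest $\tb_i$, $i\ne j$, then $\|g\|\le p/d$ and $\|\nabla g\|=O(d^{-2})$. These singularities permit integration by parts when $p\ge5$. Since $\Delta\|y\|^{-\gamma}=\gamma(\gamma+2-p)\|y\|^{-\gamma-2}$, at $y=\tb_j$ we have
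\[
-2\dv g-\|g\|^2=-\frac{4\Delta u}u=p(p-4)\sum_{i\ne j}\frac{w_{ij}}{\|\tb_j-\tb_i\|^2}.
\]
The calculation in \eqref{eqn:stein} now proves \eqref{eqn:groupgain}.

For the second claim we need a deterministic inequality. For distinct points $x_1,\dots,x_k$, let
\[
Q_j(\gamma)=\frac{\sum_{i\ne j}\|x_i-x_j\|^{-\gamma-2}}{\sum_{i\ne j}\|x_i-x_j\|^{-\gamma}}.
\]

\begin{lemma}\label{lem:det}
There is an absolute constant $c_1>0$ such that $\sum_jQ_j(\gamma)\ge c_1H_2(x)$ for all $\gamma\ge5/2$.
\end{lemma}

\begin{proof}
The derivative of $Q_j(\gamma)$ is a covariance of two decreasing functions of the distance, so it is nonnegative. We may therefore take $\gamma=5/2$. Let index $1$ attain $H_2$. Put $\ell_j=\|x_j-x_1\|$ and $n(\rho)=\#\{i\ge2:\ell_i\le\rho\}$, and fix $K\ge2$.

For $j\ge2$, split the denominator of $Q_j$ as $a_j+b_j$, where $a_j$ contains the terms with $\ell_i\le K\ell_j$. There are $n(2\ell_j)$ indices $i\ne j$ with $\ell_i\le2\ell_j$, counting $i=1$. The triangle inequality gives
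\[
a_j\ge n(2\ell_j)(3\ell_j)^{-5/2},\qquad
b_j\le2^{5/2}\sum_{i:\,\ell_i>K\ell_j}\ell_i^{-5/2},\qquad
Q_j\ge\frac{1-b_j/a_j}{(K+1)^2\ell_j^2}.
\]
Consequently
\[
\sum_{j\ge2}\frac{b_j}{a_j\ell_j^2}\le6^{5/2}\sum_{i\ge2}\ell_i^{-5/2}\sum_{j\ge2:\,\ell_j<\ell_i/K}\frac{\ell_j^{1/2}}{n(2\ell_j)}.
\]
The indices with $\rho/2<\ell_j\le\rho$ number at most $n(\rho)\le n(2\ell_j)$. They thus contribute at most $\rho^{1/2}$ to the inner sum. Summing over $\rho=2^{-h}\ell_i/K$, $h\ge0$, bounds the inner sum by $4(\ell_i/K)^{1/2}$. The whole expression is then at most $4\cdot6^{5/2}K^{-1/2}H_2$. Choose the absolute constant $K$ so that this is at most $H_2/2$. Then $\sum_jQ_j\ge H_2/\{2(K+1)^2\}$.
\end{proof}

Sum \eqref{eqn:groupgain} over $j$, and apply Lemma \ref{lem:det} with $\gamma=p/2$. By Jensen's inequality and $p-4\ge p/5$,
\[
G(\delta^\circ,\beta)\ge c_1p(p-4)v^2\max_i\sum_{j\ne i}\frac1{2p\kappa v+\|\beta_i-\beta_j\|^2}\ge\frac{c_1}{10\kappa}\,p^2v^2A(\beta).
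\]
With $c_0=c_1/80$, Proposition \ref{prop:oracle} completes the proof. \qed

\end{document}
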